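\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rema}[theo]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Ker}{Ker}

\title[Coherence and the Null Space Property]{From small coherence to the
Null Space Property with one scalar product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A theorem of Chr\'etien and Ho states that if a matrix with unit columns has
small coherence $\mu$, then its kernel vectors satisfy
$\|h_{T_0}\|_2\le C\|h_{T_0^c}\|_1/\sqrt{s_0}$ for most index sets $T_0$ of
size $s_0$. Their argument uses random submatrices, eigenvalue perturbation and
a block decomposition of $h$. We obtain the theorem from a single scalar
product, taken with the column at which $|h_i|$ is largest. This is a shortened
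form of the classical coherence argument of Donoho--Elad and Gribonval--Nielsen.
It applies to every index set, needs fewer assumptions, and gives the smaller
constant $s_0\mu/(1-(s_0-1)\mu)$, which the regular simplex attains.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations}
The basic problem of Compressed Sensing \cite{CRT,Don} is to recover a sparse
vector $\beta\in\mathbb R^p$ from $y=X\beta$, where $X\in\mathbb R^{n\times p}$
has fewer rows than columns. Basis Pursuit does so by solving
\[
\min_{b\in\mathbb R^p}\ \|b\|_1\quad\text{subject to}\quad Xb=y .
\]

\begin{center}
\emph{Throughout this note, the columns $X_1,\ldots,X_p$ of $X$ are unit
vectors.}
\end{center}

The success of this method depends only on the kernel of $X$. All vectors
supported on a set $T_0$ of size $s_0$ are recovered as soon as
\begin{equation}\label{nsp}
\|h_{T_0}\|_2\le C\,\|h_{T_0^c}\|_1/\sqrt{s_0}
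\qquad\text{for all } h\in\Ker(X)
\end{equation}
holds with some $C<1$; see \cite{CDD} and \cite[Chapter 4]{FR}. Since
\eqref{nsp} is difficult to test, one would like to deduce it from a bound on
the coherence
\[
\mu=\max_{i\ne j}|\langle X_i,X_j\rangle| ,
\]
which can be read off the Gram matrix. The main theorem of Chr\'etien and Ho
\cite[Theorem 3.1]{CH} does this for most sets $T_0$.

\subsection{Goal of the paper}
We give a proof of that theorem which uses only the triangle inequality. The
idea is to estimate $\|h\|_\infty$ rather than a Euclidean norm. One row of the
equation $X^tXh=0$ is enough for this, and the same row serves for all sets
$T_0$. No result quoted in Section \ref{back} is used in the proof. The
ingredients are classical, and their sources are given in Section
\ref{classical}.

\subsection{Additional notation}
We fix integers $p\ge2$ and $1\le s_0\le p$. For $T\subset\{1,\ldots,p\}$, the
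vector $h_T$ and the matrix $X_T$ consist of the entries and columns indexed by
$T$. We write $X^t$ for the transpose and $\|X\|$ for the operator norm. When
$|T_0|=s_0$, the eigenvalues of $X_{T_0}^tX_{T_0}$ are
$\lambda_1\ge\cdots\ge\lambda_{s_0}\ge0$. They add up to $s_0$, so
\begin{equation}\label{trace}
\lambda_{s_0}\le1\le\lambda_1\le s_0 .
\end{equation}

\section{Background}\label{back}

We first state the theorem to be proved, and then describe the earlier arguments
that lead from coherence to \eqref{nsp}.

\subsection{Weak NSP}

\begin{defi}[\cite{CH}]
We say that $X$ has the weak Null Space Property weak-NSP$(s_0,C,\pi)$ when the
sets $T_0$ satisfying \eqref{nsp} make up a fraction at least $\pi$ of the
subsets of $\{1,\ldots,p\}$ of size $s_0$.
\end{defi}

The case $\pi=1$ is the usual Null Space Property (NSP). The property is
preserved when $C$ increases or $\pi$ decreases.

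\subsection{On the relationship between the coherence and weak NSP}

\begin{theo}[Chr\'etien and Ho \cite{CH}]\label{CHthm}
Let $s_0\le n$ and $\alpha>0$, put $\pi=1-1944/p^\alpha$, and suppose that
\begin{equation}\label{unused}
s_0\le\frac{1}{16(1+\alpha)e^2}\,\frac{p}{\|X\|^2\log p},
\qquad
\mu\le\frac1{4(1+\alpha)\log p}.
\end{equation}
\begin{enumerate}
\item[(i)] If
\begin{equation}\label{hyp1}
\mu\le\min\Bigg\{\frac1{\sqrt{288s_0^{5/2}(2s_0^{3/2}+1)}},\
\frac1{\sqrt{\frac32s_0^4+6s_0^{5/2}+2s_0}}\Bigg\},
\end{equation}
then $X$ has the weak-NSP$(s_0,C_1,\pi)$, where
\begin{gather*}
C_1=\frac{1+3s_0(\varepsilon_{\max}+\varepsilon_{\min})}
{\lambda_1-3s_0\varepsilon_{\min}},\\
\varepsilon_{\min}=\frac{\frac14s_0^3\mu^2+s_0^{3/2}\mu}{3-4s_0\mu^2},
\qquad
\varepsilon_{\max}=144s_0^3\mu^2+72s_0^{3/2}\mu .
\end{gather*}
\item[(ii)] If $\mu\le c_0s_0^{-5/2}$ for some $c_0>0$, then $X$ has the
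weak-NSP$(s_0,C_2,\pi)$, where
\begin{gather*}
C_2=\frac{1+A+B}{1-A},\\
A=\frac34\,\frac{c_0^2s_0^{-1}/4+c_0}{1/2-c_0^2s_0^{-4}},
\qquad
B=\frac34\,\frac{144c_0^2+72c_0s_0^{-1}}{\lambda_1-1}.
\end{gather*}
\end{enumerate}
\end{theo}

As in \cite{CH}, the eigenvalue $\lambda_1$ is that of the set $T_0$ under
consideration. The formulas are understood in the range where their denominators
are positive, with $B=C_2=+\infty$ if $\lambda_1=1$. This positivity is tacit in
\cite{CH}, and both assertions are false without it (Appendix \ref{sign}).

The argument in \cite{CH} starts from the theorem of Chr\'etien and Darses
\cite{CD} on random submatrices, by which $X_{T_0}$ is well conditioned for most
$T_0$. It follows the extreme eigenvalues while $3s_0$ further columns are
appended one at a time, and ends with the block decomposition of Cand\`es
\cite{Can}. The perturbation bound for the smallest eigenvalue was later refined
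in \cite{CH2}.

\subsection{On the relationship between the coherence and NSP}\label{classical}
We know of no other proof written for Theorem \ref{CHthm}, but there are known
ways from coherence to \eqref{nsp}. One is to bound the restricted isometry
constants by Gershgorin's theorem and then to run the block argument of
\cite{Can}. Li and Chen \cite[Section 4]{LC} also derive a robust form of
\eqref{nsp} from small coherence.

The closest work to ours is that of Donoho and Elad \cite{DE} and of Gribonval
and Nielsen \cite{GN}; see also \cite[Section 3.2]{SE} and
\cite[Theorem 5.15]{FR}. They show that each coordinate of a kernel vector
satisfies
\begin{equation}\label{DEGN}
(1+\mu)|h_i|\le\mu\|h\|_1 ,
\end{equation}
and sum over $i\in T_0$ to get the $\ell_1$ form of the NSP. That form is weaker
than \eqref{nsp}, but it bounds $\|h\|_1$ in terms of $\|h_{T_0^c}\|_1$, and a
second use of \eqref{DEGN} then gives \eqref{nsp}.

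We use their computation once, at a largest coordinate, which removes the
summation over $T_0$, the intermediate $\ell_1$ property and the second pass.
Choosing a largest coordinate is the familiar device from the proof of
Gershgorin's theorem \cite[Section 6.1]{HJ}. Null space conditions in the
supremum norm, and their link with the coherence, appear in the work of Juditsky
and Nemirovski \cite[Section 4.1]{JN}. Thus the bound \eqref{Cmu} below is
implicit in the classical literature, and the saving over \cite{DE,GN} is a
modest one. What we add is that this one step already yields all of Theorem
\ref{CHthm}, including its constants.

\section{Main result: small coherence implies NSP on every support}

\begin{theo}\label{main}
If $(s_0-1)\mu<1$, then $X$ has the weak-NSP$(s_0,C_\mu,1)$ with
\begin{equation}\label{Cmu}
C_\mu=\frac{s_0\mu}{1-(s_0-1)\mu}.
\end{equation}
In each case of Theorem \ref{CHthm}, this condition holds and $C_\mu$ is at most
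the constant stated there. In particular, Theorem \ref{CHthm} holds, even with
$\pi=1$ and without \eqref{unused}.
\end{theo}

\begin{proof}
Let $|T_0|=s_0$ and $h\in\Ker(X)$, and choose $i$ with $|h_i|=\|h\|_\infty$.
Since $\langle X_i,Xh\rangle=0$ and $\|h_{T_0}\|_1\le s_0|h_i|$,
\[
|h_i|=\Big|\sum_{j\ne i}\langle X_i,X_j\rangle h_j\Big|
\le\mu\big(\|h\|_1-|h_i|\big)
\le(s_0-1)\mu\,|h_i|+\mu\,\|h_{T_0^c}\|_1 .
\]
Solving for $|h_i|$, we get
\begin{equation}\label{key}
\|h_{T_0}\|_2\le\sqrt{s_0}\,\|h\|_\infty
\le C_\mu\,\|h_{T_0^c}\|_1/\sqrt{s_0},
\end{equation}
which is the first assertion.

It remains to compare the constants. In case (i), the first term in \eqref{hyp1}
gives $\mu\le1/(24s_0^2)$. In case (ii), we have $\frac32c_0\le A<1$. In both
cases, therefore, $\mu\le2/(3s_0^2)$. Hence $(s_0-1)\mu\le1/3$ and
\begin{equation}\label{small}
C_\mu\le\tfrac32\,s_0\mu\le1/s_0 .
\end{equation}
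On the other hand, each of $C_1$ and $C_2$ has numerator at least $1$ and, by
\eqref{trace}, denominator in $(0,s_0]$. Each is thus at least $1/s_0$.
\end{proof}

By \eqref{small}, we have $C_\mu\le1/(16s_0)$ in case (i) and
$C_\mu\le\frac32c_0s_0^{-3/2}$ in case (ii). Both bounds are below $1$, as exact
recovery requires. The second tends to $0$ with $c_0$, whereas $C_2$ always
exceeds $1$. Lemma \ref{simplex} shows that $C_\mu$ is attained.

\begin{rema}
The proof in \cite{CH} ends with a variant of (i). There $h_{T_0}$ is replaced
on the left of \eqref{nsp} by $h_T$, for a certain set $T\supset T_0$ with
$|T|\le2s_0$, and the constant is
\[
C'=\frac{\lambda_1-\lambda_{s_0}+3s_0(\varepsilon_{\max}+\varepsilon_{\min})}
{\lambda_{s_0}-3s_0\varepsilon_{\min}} .
\]
This variant also follows from \eqref{key}, which gives the constant
$\sqrt2\,C_\mu$ for every $T$ with $|T|\le 2s_0$. Indeed,
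$3s_0\varepsilon_{\min}$ and $3s_0\varepsilon_{\max}$ are both at least
$s_0\mu$, and $\lambda_{s_0}\le1$. So $C'\ge2s_0\mu/(1-s_0\mu)\ge2C_\mu$
whenever the denominator of $C'$ is positive.
\end{rema}

\section{Conclusion}
Under the coherence assumptions of Chr\'etien and Ho, one row of the Gram matrix
controls all the entries of a kernel vector. Their theorem follows without
probability or perturbation theory, and with no exceptional supports. Since
$C_\mu<1$ throughout the classical range $(2s_0-1)\mu<1$ of \cite{DE,GN}, it is
only outside that range that one may have to discard supports in order to obtain
\eqref{nsp} with $C<1$.

\appendix

\section{The regular simplex}

This appendix is not needed for the proof of Theorem \ref{main}.

\subsection{Sharpness of the constant}
The following example is standard. With $p=2s_0$, it was used by Cai, Wang and
Xu \cite{CWX} to show that the recovery condition $(2s_0-1)\mu<1$ is sharp.

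\begin{lemm}\label{simplex}
Let $1\le s_0<p$. There is a matrix $X\in\mathbb R^{(p-1)\times p}$ with unit
columns, $\mu=1/(p-1)$ and $\|X\|^2=p/(p-1)$ such that, for each $T_0$ of size
$s_0$, \eqref{nsp} holds if and only if $C\ge C_\mu$.
\end{lemm}

\begin{proof}
Let $\mathbf 1\in\mathbb R^p$ be the vector of ones. The matrix
\[
G=\frac p{p-1}\Big(I-\frac1p\mathbf 1\mathbf 1^t\Big)
\]
is positive semidefinite of rank $p-1$, so $G=X^tX$ for some
$X\in\mathbb R^{(p-1)\times p}$. The diagonal entries of $G$ equal $1$, its
other entries equal $-1/(p-1)$, and its norm is $p/(p-1)$. The kernel of $X$ is
spanned by $\mathbf 1$. Hence \eqref{nsp} reads
$\sqrt{s_0}\le C(p-s_0)/\sqrt{s_0}$, that is, $C\ge s_0/(p-s_0)=C_\mu$.
\end{proof}

For these matrices, no constant below $C_\mu$ is valid for any $\pi>0$.

\subsection{The sign of the denominators}\label{sign}
Fix $\alpha>0$, take $p=30s_0^2+1$ in Lemma \ref{simplex}, and put
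$c_0=s_0^{5/2}\mu=\sqrt{s_0}/30$. For large $s_0$, conditions \eqref{unused} and
\eqref{hyp1} hold, $\pi>0$, and $2<c_0<s_0^2/\sqrt2$. Moreover,
$\lambda_1=p/(p-1)\in(1,2]$ for every $T_0$. Then
\[
3s_0\varepsilon_{\min}\ge c_0>\lambda_1
\qquad\text{and}\qquad A\ge\tfrac32c_0>1 .
\]
The formulas for $C_1$ and $C_2$ therefore give negative numbers, for which
\eqref{nsp} fails on every $T_0$. So the positivity convention in Theorem
\ref{CHthm} cannot be dropped. Note that \eqref{hyp1} gives the
weak-NSP$(s_0,1/(16s_0),1)$ by \eqref{small}, whatever the sign of
$\lambda_1-3s_0\varepsilon_{\min}$.

\end{document}
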